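\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}
\usepackage{a4wide}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\title[Comparative statics in two-sided Poisson control]{Sharp limits of comparative statics in two-sided Poisson control of linear diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how the optimal thresholds in Saarinen's two-sided Poisson control problem can move with the signal rate and the volatility. We keep the main assumptions of that problem, but not its supplementary ordering condition, and take a continuously differentiable payoff and selling and buying prices $0<\gamma_d<\gamma_u$. As the rate increases, the optimal action at a given state passes from selling to buying fewer than $\gamma_d/(\gamma_u-\gamma_d)$ times. This is the only restriction: every finite sequence of actions that obeys it occurs for some diffusion and some concave payoff. We then measure how closely both thresholds can follow a prescribed continuous path when the model and the parametrization of the rate are free. We find the order of the least error as the price spread vanishes for paths of bounded variation, and its exact constant for zigzag paths. For the volatility there is no obstruction. For any prices and any rate, both thresholds of a suitable driftless model follow a prescribed continuous path arbitrarily closely as the volatility is scaled up.

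\smallskip
\noindent \textup{2020} \textit{Mathematics Subject Classification}: \textup{93E20, 60J60}
\end{abstract}

\maketitle

\section{Introduction}

In a two-sided control problem with proportional costs, a stock that evolves as a diffusion can be increased at a unit cost $\gamma_u$ and reduced at a unit price $\gamma_d<\gamma_u$. The solution is typically an interval of inaction. Below it the controller buys and above it the controller sells. For general linear diffusions and continuous intervention, this problem is solved in \cite{Matomaki2012}.

Under a Poisson constraint the controller must wait for the signals of an independent Poisson process with rate $\lambda$. The constraint was studied for the control of Brownian motion in \cite{Wang2001}, for stopping in \cite{DupuisWang2002}, and for one-sided control of general diffusions in \cite{Lempa2014}. Saarinen \cite{Saarinen2023} solved the discounted two-sided problem, in which the state is moved at each signal to the nearest point of an interval $[a_\lambda,b_\lambda]$. Later work treats the ergodic version \cite{FerrariEtAl2026} and L\'evy models in which only one direction is constrained \cite{YamazakiZhang2025}.

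Less is known about how the solution depends on the data. For one-sided problems, the dependence of the threshold on $\lambda$ and its limit are discussed in \cite{LempaSaarinen2019,LempaSaarinen2021}. For the two-sided problem, convergence to the singular thresholds is shown in \cite[Section 5]{Saarinen2023}. In the numerical example of \cite[Section 6]{Saarinen2023}, which uses geometric Brownian motion, the interval expands when either the rate or the volatility increases. On the other hand, barriers that are not monotone in the volatility have been seen numerically in dividend problems with ruin \cite{AvanziLauWong2020}. We know of no earlier result that delimits the possible behaviour of the two thresholds.

We determine how much of the two observations in \cite{Saarinen2023} remains true under the main assumptions of that paper (Assumption \ref{Ass:Main} below). Both fail in general, but the rate obeys an exact law and the volatility does not. Write
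\[
\eps=\frac{\gamma_u-\gamma_d}{\gamma_d}
\]
for the relative spread. We prove that, as $\lambda$ increases, the optimal action at a fixed state passes from selling to buying fewer than $1/\eps$ times. Conversely, every finite sequence of the actions buy, wait and sell that respects this bound occurs in some model with a concave payoff (Propositions \ref{Prop:Upcrossing} and \ref{Prop:Words}). The largest possible number of reversals between buying and selling is therefore exactly
\[
2\lceil 1/\eps\rceil-1.
\]

Next we ask how closely both thresholds can follow a given continuous path, when we may choose the model and an increasing parametrization of the rate (Proposition \ref{Prop:Paths}). For a fixed spread, the error can be made arbitrarily small precisely for non-increasing paths. For every other path of bounded variation, the least error is of order $\eps$ as $\eps\to0$. For a zigzag with $n$ rises of height $h$ it is asymptotic to
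\[
\frac{\eps h}{2}\,\frac{n^n}{(n-1)^{n-1}}.
\]
In contrast, for any spread and any rate, both thresholds of a suitable driftless model follow any given continuous path as closely as we wish when the volatility is multiplied by an increasing factor (Proposition \ref{Prop:Volatility}). In all our examples the diffusion is part of the construction, and the supplementary ordering condition of \cite{Saarinen2023} is not imposed.

We work with the derivative of the value function. Its equation is that of a Dynkin game, a connection known from singular control \cite{KaratzasWang2001} and used under the Poisson constraint in \cite{FerrariEtAl2026}; for the games themselves see \cite{LiangSun2019,HobsonLiangWang2024}. Our bound has the form of Doob's upcrossing inequality. It comes from the observation that one coefficient in the value function is monotone in $\lambda$, has a limited range, and must grow by a definite amount whenever the interval moves up past itself.

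Section 2 states the problem and Section 3 describes the marginal value. Section 4 contains the bound for the signal rate and the matching construction. Section 5 deals with the volatility, and Section 6 works out an extremal case.

\section{Underlying dynamics and the control problem}

Let $X$ be the diffusion on $\R_+=(0,\infty)$ given by
\[
dX_t=\mu(X_t)dt+\sigma(X_t)dW_t,
\]
where $\mu$ and $\sigma>0$ are continuously differentiable and both boundaries are natural. Its generator, scale density and speed density are denoted by $\mathcal A$, $S'$ and $m'=2/(\sigma^2S')$. For $q>0$, let $\psi_q$ and $\varphi_q$ be the increasing and decreasing positive solutions of $\mathcal Af=qf$, and let $B_q=(\psi_q'\varphi_q-\psi_q\varphi_q')/S'$ be their Wronskian.

Fix a discount rate $r>0$, and let $\mathcal L_1^r$ be the class of functions $f$ for which $\E_x\int_0^\infty e^{-rs}|f(X_s)|ds$ is finite. For $f\in\mathcal L_1^r$ and $q\ge r$, the resolvent $(R_qf)(x)=\E_x\int_0^\infty e^{-qs}f(X_s)ds$ satisfies
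\begin{equation}\label{Eq:Green}
B_q(R_qf)(x)=\varphi_q(x)\int_0^x\psi_qfm'\,dy+\psi_q(x)\int_x^\infty\varphi_qfm'\,dy.
\end{equation}
Since the boundaries are natural, $\varphi_q(0+)=\infty$, $\varphi_q(\infty)=0$ and
\begin{equation}\label{Eq:Natural}
q\int_0^x\psi_qm'\,dy=\frac{\psi_q'(x)}{S'(x)},\qquad
q\int_x^\infty\varphi_qm'\,dy=-\frac{\varphi_q'(x)}{S'(x)}.
\end{equation}
These facts are in \cite[Chapter II]{BorodinSalminen}.

Let $N$ be an independent Poisson process with rate $\lambda>0$ and jump times $T_1<T_2<\cdots$. A control $\zeta=(\zeta^d,\zeta^u)$ is a pair of integrals of non-negative predictable processes with respect to $N$. The controlled process $X^\zeta$ follows the dynamics of $X$ between signals and jumps by $\Delta\zeta^u-\Delta\zeta^d$ at a signal. The control is admissible if $X^\zeta$ stays in $\R_+$ and $\E_x\int_0^\infty e^{-rs}d\zeta^u_s<\infty$. The value function is
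\[
V_\lambda(x)=\sup_\zeta\E_x\bigg[\int_0^\infty e^{-rs}\big(\pi(X_s^\zeta)ds+\gamma_d\,d\zeta_s^d-\gamma_u\,d\zeta_s^u\big)\bigg].
\]
Put $\rho=r-\mu'$ and $\theta_n(x)=\pi(x)+\gamma_n(\mu(x)-rx)$ for $n\in\{d,u\}$, so that $\theta_n'=\pi'-\gamma_n\rho$.

\begin{assumption}\label{Ass:Main}
For $n\in\{d,u\}$:
\begin{enumerate}[(i)]
\item $0<\gamma_d<\gamma_u$;
\item $\theta_n$ and the identity map belong to $\mathcal L_1^r$;
\item $\pi$ is positive, non-decreasing and continuously differentiable;
\item $\rho>0$;
\item for some $x_n^*\ge0$ we have $\theta_n'>0$ on $(0,x_n^*)$ and $\theta_n'<0$ on $(x_n^*,\infty)$;
\item $\theta_n(0+)>0$ and $\theta_n(\infty)=-\infty$.
\end{enumerate}
\end{assumption}

This is Assumption 2 of \cite{Saarinen2023}, with the additions that $\gamma_d>0$ and that $\pi'$ is continuous. Note that (ii) gives $\pi,\mu\in\mathcal L_1^r$. A \emph{model} is a choice of $\mu,\sigma,\pi,r,\gamma_d,\gamma_u$ that satisfies the conditions of this section. The rate $\lambda$ is not part of the model.

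\section{Auxiliary results}

For $\lambda\ge0$ and $q=r+\lambda$, define
\begin{align}
Lw&=\big(\tfrac12\sigma^2w'\big)'+\mu w'-\rho w,\nonumber\\
(G_\lambda g)(x)&=\frac1{qB_q}\bigg[-\varphi_q'(x)\int_0^x\frac{\psi_q'}{S'}\,g\,dy-\psi_q'(x)\int_x^\infty\frac{\varphi_q'}{S'}\,g\,dy\bigg].\label{Eq:G}
\end{align}
Then $((\mathcal A-r)f)'=Lf'$, and $G_\lambda$ has a positive kernel. The functions $\psi_q'$ and $-\varphi_q'$ are positive solutions of $Lw=\lambda w$, and
\begin{equation}\label{Eq:Wronskian}
\psi_q'\varphi_q''-\psi_q''\varphi_q'=2qB_qS'/\sigma^2.
\end{equation}
The first lemma is essentially known. In particular, the convexity in (iii) is due to Alvarez \cite{Alvarez2003}.

\begin{lemma}\label{Lemma:Kernel}
Let $\lambda\ge0$ and $q=r+\lambda$.
\begin{enumerate}[(i)]
\item If $f\in\mathcal L_1^r$ is non-decreasing and locally absolutely continuous, then $(R_qf)'=G_\lambda f'$, and $G_\lambda f'-G_\nu f'=(\nu-\lambda)G_\lambda G_\nu f'$ for $\nu>0$. Hence $G_\lambda f'$ is non-increasing in $\lambda$. If $f'$ is continuous, then $(L-\lambda)G_\lambda f'=-f'$.
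\item $G_\lambda(\rho+\lambda)=1$.
\item $\psi_q''>0$, $\varphi_q''>0$ and $\psi_q'(\infty)=-\varphi_q'(0+)=\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Differentiate \eqref{Eq:Green}. As $R_q1$ is constant, we may replace $f(y)$ in the result by $\int_x^yf'(z)dz$. Tonelli's theorem and \eqref{Eq:Natural} then give $G_\lambda f'$. The other identities follow by differentiating the resolvent equation and $(\mathcal A-q)R_qf=-f$.

(ii) The process $e^{-qt}\psi_q(X_t)$ is a martingale when the upper boundary is natural \cite{UrusovZervos2017}. Thus $\psi_q\notin\mathcal L_1^r$, and $\psi_q(y)/y$ is unbounded as $y\to\infty$. Apply Dynkin's formula to $e^{-qt}X_t$ up to the exit time from $(z,y)$. The terminal term is at most $z+y\psi_q(x)/\psi_q(y)$, which tends to zero along suitable sequences $z\to0$, $y\to\infty$. Hence $R_q(q\,\mathrm{id}-\mu)=\mathrm{id}$, and (i) applies.

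(iii) By \eqref{Eq:G}, part (ii) reads $\psi_q'I_1-\varphi_q'I_2=1$, where $I_1,I_2$ are positive integrals. Differentiation gives $\psi_q''I_1=\varphi_q''I_2$. The second derivatives therefore have the same sign, which is positive by \eqref{Eq:Wronskian}. The limits follow because $\psi_q(y)/y$ is unbounded at infinity and $\varphi_q(0+)=\infty$.
\end{proof}

\begin{lemma}\label{Lemma:Max}
Let $w\in C^2(\R_+)$ be bounded above on an open interval $I\subset\R_+$. Suppose that $w\le0$ at those endpoints of $I$ that lie in $\R_+$, and that $Lw\ge0$ on $I\cap\{w>0\}$. Then $w\le0$ on $I$.
\end{lemma}

\begin{proof}
The function $h=\psi_r'-\varphi_r'$ is positive, solves $Lh=0$, and tends to infinity at both boundaries. If the claim fails, then $w-\delta h$ has a positive maximum inside $I$ for some $\delta>0$. At that point $Lw=L(w-\delta h)\le-\rho\,(w-\delta h)<0$, a contradiction.
\end{proof}

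The existence result in \cite[Proposition 2]{Saarinen2023} uses a supplementary ordering condition, written there as $\tilde x<\hat x$. Since we do not impose it, we derive directly the facts about the solution that we need. Let $\Pi$ be the projection of $\R$ onto $[\gamma_d,\gamma_u]$ and let $\Xi(z)=z-\Pi(z)$. Both maps are non-decreasing. Write $v_0=G_0\pi'=(R_r\pi)'$.

\begin{lemma}\label{Lemma:Solution}
For $\lambda>0$, the marginal value $v_\lambda=V_\lambda'$ exists, belongs to $C^2(\R_+)$ and satisfies
\begin{equation}\label{Eq:v}
v_\lambda=G_\lambda\big(\pi'+\lambda\Pi(v_\lambda)\big),\qquad Lv_\lambda+\pi'=\lambda\,\Xi(v_\lambda).
\end{equation}
For $0\le\lambda\le\nu$, the function $v_\lambda$ is bounded near infinity, and
\begin{equation}\label{Eq:Bounds}
0\le G_\lambda\pi'\le v_\lambda\le G_\lambda\pi'+\gamma_u,\qquad v_\nu-v_\lambda\le\gamma_u.
\end{equation}
For $\lambda>0$ there are $0\le a_\lambda\le b_\lambda<\infty$ such that $v_\lambda(x)-\gamma_u$ has the sign of $a_\lambda-x$ and $v_\lambda(x)-\gamma_d$ has the sign of $b_\lambda-x$. The thresholds are continuous in $\lambda$. If $b_\lambda>0$, it is optimal to move the state at each signal to the nearest point of $[a_\lambda,b_\lambda]$.
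\end{lemma}

\begin{proof}
Starting from zero, the iterates of $v\mapsto G_\lambda(\pi'+\lambda\Pi(v))$ increase to a fixed point $v=v_\lambda$. It is continuous by \eqref{Eq:G}, so Lemma \ref{Lemma:Kernel} gives \eqref{Eq:v} and \eqref{Eq:Bounds}. Moreover $v\le\gamma_u+G_\lambda(\theta_u')^+$, also for $\lambda=0$. On $(x_u^*,\infty)$ the last term is a multiple of $-\varphi_{r+\lambda}'$, so it is bounded near infinity.

Let $w=v-\gamma_n$, so that $Lw=-\theta_n'+\lambda\Xi(v)$. On $(x_n^*,\infty)$ we have $Lw>0$ wherever $w\ge0$. If $y\ge x_n^*$ and $w(y)\le0$, Lemma \ref{Lemma:Max} gives $w\le0$ on $(y,\infty)$. The inequality is strict, because a zero would be a local maximum with $Lw>0$. In the same way, if $y\le x_n^*$ and $w(y)\ge0$, then $w>0$ on $(0,y)$. These two statements rule out points $y<z$ with $w(y)\le0\le w(z)$: they force $y<x_n^*<z$, and then one of them applies at $x_n^*$. This gives the thresholds, with values in $[0,\infty]$.

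If $b_\lambda=\infty$, then $L(v-v_0)\ge0$, so $v\le v_0$ and $(R_r\theta_d)'=v_0-\gamma_d>0$. But the strong Markov property gives $(R_r\theta_d)(x)\le\theta_d(y)/r+C_y\varphi_r(x)$ for $x>y>x_d^*$. Hence $(R_r\theta_d)(\infty)=-\infty$, a contradiction.

For the verification, put
\[
(\mathcal MF)(x)=\sup_{y>0}\{F(y)-\gamma_u(y-x)^++\gamma_d(x-y)^+\}.
\]
Let $P(x)=\int_0^x\Pi(v)dy$ and $F_0=R_{r+\lambda}(\pi+\lambda P)\ge0$. Then $F_0'=v$, so the supremum in $\mathcal MF_0$ is attained at the projection of $x$ onto $[a_\lambda,b_\lambda]$, or approached as $y\to0$ if $b_\lambda=0$. Thus $(\mathcal MF_0)'=\Pi(v)$ and $\mathcal MF_0=P+C$ for a constant $C\ge0$. The function $F=F_0+\lambda C/r\ge0$ satisfies $F=R_{r+\lambda}(\pi+\lambda\mathcal MF)$, that is,
\[
F(x)=\E_x\bigg[\int_0^{T_1}e^{-rs}\pi(X_s)ds+e^{-rT_1}(\mathcal MF)(X_{T_1})\bigg].
\]
Take an admissible control, and let $Y_k$ be the state just after $T_k$. By iteration, $F(x)$ is at least the expected payoff up to and including $T_k$ plus $\E_x[e^{-rT_k}F(Y_k)]$. Hence $F\ge V_\lambda$. If $b_\lambda>0$, the threshold policy gives equality at each step, and the remainder is at most $F(b_\lambda)(\lambda/(r+\lambda))^k\to0$. This policy is admissible because it buys at most $a_\lambda$ at a time. If $b_\lambda=0$, selling down to a level $\delta>0$ loses at most $\gamma_d\delta$ per signal, and we let $\delta\to0$. In both cases $V_\lambda=F$.

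Finally, let $\lambda_k\to\lambda>0$. By Lemma \ref{Lemma:Kernel}, $|G_{\lambda_k}\pi'-G_\lambda\pi'|\le|\lambda_k-\lambda|\,G_0G_\lambda\pi'$. By \eqref{Eq:v} and \eqref{Eq:Bounds}, the functions $v_{\lambda_k}$ are precompact in $C^2_{\rm loc}$. Each limit point solves the same differential equation as $v_\lambda$ and differs from it by a bounded function, so it equals $v_\lambda$ by Lemma \ref{Lemma:Max}. The strict sign changes now give the continuity of the thresholds.
\end{proof}

The case $b_\lambda=0$ is degenerate, since the controller would like to sell the whole stock. From now on we consider only rates with $b_\lambda>0$, as in \cite{Saarinen2023}. The optimal action at $x$ is called \emph{buy} if $x<a_\lambda$, \emph{sell} if $x>b_\lambda$, and \emph{wait} otherwise.

\section{The signal rate}

\subsection{An upcrossing inequality}

Write $\Psi=\psi_r'$ and $\Phi=-\varphi_r'$, so that $\Psi'>0>\Phi'$, and define
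\[
\C[w]=\frac{w'\Phi-w\Phi'}{\Psi'\Phi-\Psi\Phi'}.
\]
Using \eqref{Eq:Wronskian}, we find that
\begin{equation}\label{Eq:C}
\C[w]'=\frac{\Phi\,Lw}{rB_rS'},\qquad
\Big(\frac w\Phi\Big)'=\C[w]\Big(\frac\Psi\Phi\Big)',\qquad
\C[1]<\frac1\Psi.
\end{equation}
Since $L(v_\lambda-v_0)=\lambda\Xi(v_\lambda)$, the function $\C[v_\lambda-v_0]$ increases on $(0,a_\lambda)$, is constant between the thresholds, and decreases on $(b_\lambda,\infty)$. We denote its maximum by
\[
A(\lambda)=\max_{x>0}\C[v_\lambda-v_0](x)=\C[v_\lambda-v_0](b_\lambda).
\]
On the interval of inaction $V_\lambda-R_r\pi$ is a linear combination of $\psi_r$ and $\varphi_r$, and $A(\lambda)$ is the coefficient of $\psi_r$. It is called $B_2$ in \cite{Saarinen2023}.

\begin{lemma}\label{Lemma:A}
The coefficient $A$ has the following properties.
\begin{enumerate}[(i)]
\item $0\le A(\lambda)<\gamma_d/\Psi(b_\lambda)$.
\item If $\lambda<\nu$, then $A(\nu)-A(\lambda)\ge(v_\nu(b_\lambda)-\gamma_d)^+/\Psi(b_\lambda)$. In particular, $A$ is non-decreasing.
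\item If $\lambda<\nu\le\lambda^*$, $b_\lambda=a_{\lambda^*}$ and $b_\nu=b_{\lambda^*}$, then, with $y=\gamma_d/\Psi(a_{\lambda^*})$,
\[
A(\nu)-A(\lambda)\ge\eps y\,\frac{y-A(\nu)}{y-A(\lambda^*)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $w$ is bounded below on $(x,\infty)$ and that $Lw\le0$ there. Lemma \ref{Lemma:Max} gives $w\ge w(x)\Phi/\Phi(x)$ on $(x,\infty)$, and hence
\begin{equation}\label{Eq:Cpositive}
\C[w](x)\ge0.
\end{equation}
If $w(x)\le0$, this argument needs $Lw\le0$ only where $w<0$.

(i) Applying \eqref{Eq:Cpositive} to $v_\lambda-v_0$ at $b_\lambda$ gives $A(\lambda)\ge0$. Applying it to $v_0$ gives $\C[v_0]\ge0$ everywhere. As $v_\lambda(b_\lambda)=\gamma_d$ and $v_\lambda'(b_\lambda)\le0$, we get
\[
A(\lambda)\le\C[v_\lambda](b_\lambda)\le\gamma_d\,\C[1](b_\lambda)<\gamma_d/\Psi(b_\lambda).
\]

(ii) Let $w=v_\nu-v_\lambda$ and $x=b_\lambda$. Then $w(x)=v_\nu(x)-\gamma_d$. Since $A(\nu)$ is a maximum, $A(\nu)-A(\lambda)\ge\C[w](x)$. Moreover
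\[
Lw=\lambda\big(\Xi(v_\nu)-\Xi(v_\lambda)\big)+(\nu-\lambda)\,\Xi(v_\nu).
\]
If $w(x)\le0$, then $v_\nu<\gamma_d$ on $(x,\infty)$. On that interval $w\ge-\gamma_d$, and $Lw\le0$ wherever $w<0$, so \eqref{Eq:Cpositive} holds. If $w(x)>0$, then $v_\nu>\gamma_d$ on $(0,x)$. On that interval $w\le\gamma_u$, and $Lw\ge0$ wherever $w>0$. Lemma \ref{Lemma:Max} gives $w\le w(x)\Psi/\Psi(x)$ on $(0,x)$. Hence $w'(x)\ge w(x)\Psi'(x)/\Psi(x)$, which is equivalent to $\C[w](x)\ge w(x)/\Psi(x)$.

(iii) Write $[a,b]=[a_{\lambda^*},b_{\lambda^*}]$ and $\xi=\Psi/\Phi$. Let $c$ be the mean of $\C[\gamma_d-v_0]$ over $[a,b]$ with respect to $d\xi$. Since $\C[v_0]\ge0$, we have $c<y$ by \eqref{Eq:C}. Integrating the second identity in \eqref{Eq:C} gives
\[
\frac{v_\nu(a)-\gamma_d}{\Phi(a)}=\int_a^b\big(\C[\gamma_d-v_0]-\C[v_\nu-v_0]\big)d\xi\ge\big(c-A(\nu)\big)\big(\xi(b)-\xi(a)\big).
\]
With $\lambda^*$ in place of $\nu$ this is an equality, and its left-hand side is $\eps\gamma_d/\Phi(a)$. Thus $A(\nu)\le A(\lambda^*)<c<y$, and
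\[
v_\nu(a)-\gamma_d\ge\eps\gamma_d\,\frac{c-A(\nu)}{c-A(\lambda^*)}\ge\eps\gamma_d\,\frac{y-A(\nu)}{y-A(\lambda^*)}.
\]
Now apply (ii).
\end{proof}

\begin{proposition}\label{Prop:Upcrossing}
In any model, let $\lambda_0<\dots<\lambda_n$ be rates with thresholds $a_i$ and $b_i>0$. Then
\[
\sum_{i=1}^n\frac{\psi_r'(b_n)}{\psi_r'(b_{i-1})}\big(V_{\lambda_i}'(b_{i-1})-\gamma_d\big)^+<\gamma_d.
\]
In particular, fewer than $1/\eps$ indices $i$ satisfy $b_{i-1}\le\min(a_i,b_n)$.
\end{proposition}

\begin{proof}
By Lemma \ref{Lemma:A}(ii), the sum is at most $\Psi(b_n)(A(\lambda_n)-A(\lambda_0))$. This is less than $\gamma_d$ by Lemma \ref{Lemma:A}(i). Each index with $b_{i-1}\le\min(a_i,b_n)$ contributes at least $\gamma_u-\gamma_d$.
\end{proof}

The indices counted here are the steps at which the interval moves up past itself, starting below the final upper threshold. They need not cross a common state. If $\gamma_u\ge2\gamma_d$, no such step is possible, so $a_\nu<b_\lambda$ whenever $\lambda<\nu$.

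\subsection{The construction}

We now show that the marginal value can be prescribed with great freedom. We take $\rho$ small, so that a marginal unit of stock keeps its value for a long time, and we vary $\rho$ only at very large states. The marginal payoff is placed at very small states. Each of these choices produces a decreasing function of the rate. The two functions can be chosen independently, and they enter with opposite signs.

\begin{proposition}\label{Prop:Construction}
Fix $r>0$, prices $0<\gamma_d<\gamma_u$ and a compact interval $K\subset\R_+$. Let $\phi$ be smooth on $K$ with $\phi>0>\phi'$. Let $D:[0,1]\to(0,1)$ and $H:[0,1]\to(0,\infty)$ be continuous and non-increasing. For every $\delta>0$ there are a model with these $r,\gamma_d,\gamma_u$, with smooth coefficients and a smooth concave payoff, and constants $\eta>0$ and $M>1$, such that
\[
\Big|\frac{V'_{\eta M^t}(x)}{\gamma_d}-\big(1-D(t)+H(t)\phi(x)\big)\Big|<\delta\qquad\text{for all }x\in K,\ t\in[0,1].
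\]
\end{proposition}

\begin{proof}
By changing the units of time and money we may assume that $r=\gamma_d=1$.

\emph{Step 1: two finite sums.} For an integer $k$, let $t_j=j/k$ and $\alpha_j=M^{t_j}$, where $-1\le j\le k+1$. Put $d_j=D(t_{j-1})-D(t_j)$ and $h_j=H(t_{j-1})-H(t_j)$ for $1\le j\le k$. Put also $d_{k+1}=D(1)$, $h_{k+1}=H(1)$, $d_{-1}=1-D(0)$ and $d_0=h_0=h_{-1}=0$. These weights are non-negative and $\sum d_j=1$. Define
\[
\mathcal D(\Lambda)=\sum_jd_j\frac{\alpha_j}{\alpha_j+\Lambda},\qquad
\mathcal H(\Lambda)=\sum_jh_je^{-\Lambda/\alpha_j}.
\]
Let $\Lambda=M^t$ and $M\to\infty$. The factors multiplying $d_j$ and $h_j$ tend uniformly to $1$ if $t_j\ge t+1/k$, and to $0$ if $t_j\le t-1/k$. At most two indices remain, and they lie in $\{0,\dots,k\}$. So by taking first $k$ and then $M$ large, we make $\mathcal D(M^t)$ and $\mathcal H(M^t)$ uniformly as close to $D(t)$ and $H(t)$ as we wish.

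Fix such $k$ and $M$. It remains to construct models, indexed by $\eta\to0$, in which
\begin{equation}\label{Eq:Goal}
v_{\eta\Lambda}(x)\longrightarrow1-\mathcal D(\Lambda)+\mathcal H(\Lambda)\phi(x)
\end{equation}
uniformly for $x\in K$ and $\Lambda\in[1,M]$. Below, $\lambda=\eta\Lambda$, $q=1+\lambda$, and all estimates are uniform in $\Lambda$.

\emph{Step 2: the diffusion.} Extend $\phi$ smoothly to the right so that $\phi'<0$ and $\phi(x)=x^{-2}$ for $x\ge x_+$, where $x_+>\max(1,\max K)$. For $x\ge\min K$ set
\[
\tfrac12\sigma^2(x)=\frac1{\phi'(x)}\int_x^\infty y\,\phi'(y)\,dy.
\]
This equals $x^2$ for $x\ge x_+$. Extend $\sigma$ to a smooth positive function with $\frac12\sigma^2(x)=x^2$ on $(0,x_-]$, where $0<x_-<\min K$. The operator $L^0w=(\frac12\sigma^2w')'+xw'$ annihilates $\phi$. We continue $\phi$ to all of $\R_+$ as a solution of $L^0\phi=0$, which keeps $\phi'<0$.

Let $Q(s)=\sum d_je^{-\alpha_js}$ and $\varrho=-Q'/Q$ for $s\ge0$. Then $\varrho$ lies between two positive constants and $\varrho'$ is bounded. Choose a smooth function $\tau\ge0$ that vanishes on $(0,\max K]$ and equals $\frac12\log x$ on $[x_+,\infty)$. On the latter interval $L^0\tau=1$. Define
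\[
\rho(x)=\eta\varrho(\eta\tau(x)),\qquad\mu(x)=x-\int_0^x\rho(y)dy.
\]
Thus $Lw=L^0w+O(\eta)xw'+O(\eta)w$ uniformly on $\R_+$. The process $\log X$ has bounded coefficients, so both boundaries are natural. The identity map is in $\mathcal L_1^r$ because $\mu(x)\le(1-\eta\inf\varrho)x$.

\emph{Step 3: the fundamental solutions.} Normalize $S'(x_-)=\psi_q'(x_-)=1$ and $-\varphi_q'(x_+)=\phi(x_+)$, and write $\varrho_0=\varrho(0)$. On $(0,x_-]$ the diffusion is a geometric Brownian motion, and
\begin{equation}\label{Eq:Left}
\frac1{S'(x)}=\Big(\frac x{x_-}\Big)^{1-\eta\varrho_0},\qquad
\psi_q'(x)=\Big(\frac x{x_-}\Big)^\beta,\qquad
\beta=\frac\eta2(\varrho_0+\Lambda)+O(\eta^2).
\end{equation}
Here $\beta$ is the positive root of $\beta^2+(2-\eta\varrho_0)\beta=\eta(\varrho_0+\Lambda)$. Continuous dependence for the initial value problem at $x_-$ gives $\psi_q'\to1$ in $C^1_{\rm loc}(\R_+)$.

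On $[x_+,\infty)$ we have $L^0(1/x)=-1/x$, so $L(1/x)<0$ there for small $\eta$. Lemma \ref{Lemma:Max} gives $0<-\varphi_q'(x)\le x_+\phi(x_+)/x$ on this interval. The functions $-\varphi_q'$ solve linear equations with convergent coefficients, so this bound makes them precompact in $C^1_{\rm loc}(\R_+)$. Any limit point solves $L^0w=0$, vanishes at infinity and agrees with $\phi$ at $x_+$. Hence $-\varphi_q'\to\phi$ in $C^1_{\rm loc}(\R_+)$. By \eqref{Eq:Wronskian}, $qB_q\to B:=-x_-^2\phi'(x_-)>0$. Formula \eqref{Eq:G} now shows that, for each fixed $z>0$,
\begin{equation}\label{Eq:Transient}
G_\lambda\mathbf 1_{(0,z)}=O(1)\quad\text{on }K.
\end{equation}

\emph{Step 4: the payoff.} Let $\chi$ be smooth on $[0,\infty)$, strictly decreasing on $[0,1]$ and zero on $[1,\infty)$. Put $z_j=\exp(-2/(\eta\alpha_j))$, which is less than $x_-$ for small $\eta$. Define $\pi$ by $\pi(0+)=1$ and
\[
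\pi'(x)=\sum_jC_j\chi(x/z_j),\qquad\text{where}\quad C_j\int_0^{z_j}\frac{\chi(y/z_j)}{S'(y)}dy=Bh_je^{\varrho_0/\alpha_j}.
\]
The payoff is smooth, bounded and concave. Where $\pi'$ is positive, it is strictly decreasing and $\rho$ is constant. Together with Step 2, this shows that Assumption \ref{Ass:Main} holds. By \eqref{Eq:Left}, $\psi_q'(z_ju)=(z_j/x_-)^\beta u^\beta$ converges boundedly to $e^{-(\varrho_0+\Lambda)/\alpha_j}$ for $0<u\le1$. Substituting $y=z_ju$ in the $j$th term, we get $\int\psi_q'\pi'/S'\,dy\to B\mathcal H(\Lambda)$. Therefore
\begin{equation}\label{Eq:Term1}
G_\lambda\pi'\to\mathcal H(\Lambda)\phi\quad\text{locally uniformly on }\R_+.
\end{equation}

\emph{Step 5: the limit.} By \eqref{Eq:v},
\[
v_\lambda=G_\lambda\pi'+\lambda G_\lambda1+\lambda G_\lambda\big(\Pi(v_\lambda)-1\big).
\]
The first term is covered by \eqref{Eq:Term1}. For the second, consider
\[
u(s)=\frac\Lambda{Q(s)}\sum_j\frac{d_je^{-\alpha_js}}{\alpha_j+\Lambda},\qquad s\ge0.
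\]
It satisfies $0<u<1$, $u(0)=1-\mathcal D(\Lambda)$ and $u'=(\varrho+\Lambda)u-\Lambda$. In particular $u'$ and $u''$ are bounded. Let $U(x)=u(\eta\tau(x))$ and $g=(L-\lambda)U+\lambda$. Then $g=O(\eta)$ on $(0,x_+)$. On $[x_+,\infty)$ the terms of order $\eta$ cancel, because $L^0\tau=1$, and so $g=O(\eta^2)$ there. The function $U-G_\lambda(\lambda-g)$ is a bounded solution of $Lw=\lambda w$, and it vanishes by Lemma \ref{Lemma:Max}. Using \eqref{Eq:Transient} and $G_\lambda1\le1/\lambda\le1/\eta$, we obtain
\[
\lambda G_\lambda1=U+G_\lambda g=1-\mathcal D(\Lambda)+O(\eta)\quad\text{on }K.
\]

For the third term, note that $v_\lambda(x_+)=O(1)$ by \eqref{Eq:Bounds} and \eqref{Eq:Term1}. On $(x_+,\infty)$ we have $L(v_\lambda-1)=\lambda\Xi(v_\lambda)+\rho$, which is positive wherever $v_\lambda>1$. Lemma \ref{Lemma:Max} gives $v_\lambda(x)-1\le C/x$ there, with $C>0$ independent of $\eta$. Hence, for any $z\ge x_+$,
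\[
0\le\lambda G_\lambda\big(\Pi(v_\lambda)-1\big)\le\eps\lambda\,G_\lambda\mathbf 1_{(0,z)}+C/z.
\]
Let $\eta\to0$, using \eqref{Eq:Transient}, and then let $z\to\infty$. The third term vanishes uniformly on $K$, and \eqref{Eq:Goal} follows.
\end{proof}

\subsection{Attainable actions and paths}

Consider a finite sequence of the actions buy, wait and sell. Its \emph{number of upcrossings} is the number of times that sell is immediately followed by buy once all the waits have been deleted.

\begin{proposition}\label{Prop:Words}
Fix $r>0$, prices $0<\gamma_d<\gamma_u$ and a state $x$. A finite sequence of actions is the sequence of optimal actions at $x$ along some increasing sequence of rates, in some model, if and only if its number of upcrossings is less than $1/\eps$. The model can be taken smooth, with a concave payoff. In particular, the maximal number of reversals between buying and selling is $2\lceil1/\eps\rceil-1$.
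\end{proposition}

\begin{proof}
For necessity, keep only the rates that take part in the upcrossings. The last of them has $b_\lambda>x$, and each upcrossing goes from $b_\lambda<x$ to $a_\lambda>x$. So Proposition \ref{Prop:Upcrossing} applies.

Conversely, let the actions be indexed by $0,\dots,n$, where we may assume $n\ge1$, and let there be $k<1/\eps$ upcrossings. Choose $0<\delta<\eps/2$ with $k\eps+(2n+3)\delta<1$. Put $z_i=1-\delta$ for sell and $z_i=1+\eps+\delta$ for buy. For wait, put $z_i=1+\delta$ if the latest action other than wait was sell, and $z_i=1+\eps-\delta$ otherwise. Then $\sum(z_i-z_{i-1})^+\le k\eps+2n\delta$. Hence the numbers
\[
D_i=1-\delta-\sum_{j=1}^i(z_j-z_{j-1})^+,\qquad H_i=z_i-1+D_i
\]
are non-increasing in $i$, with $2\delta\le D_i<1$ and $H_i\ge\delta$. Place them at $t=i/n$ and interpolate linearly. Apply Proposition \ref{Prop:Construction} with $\phi(y)=x/y$ and with $K\ni x$ so large that $H_n\phi(\min K)>1+\eps+\delta$. Then both thresholds are positive, and at the $i$th rate $v_\lambda(x)/\gamma_d$ is within $\delta$ of $z_i$. This gives the required actions.

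Finally, an alternating sequence of buy and sell with $k$ upcrossings has at most $2k+1$ reversals, with equality if it starts with buy and ends with sell. The largest permitted $k$ is $\lceil1/\eps\rceil-1$.
\end{proof}

\begin{remark}
Sequences that alternate between wait and one other action have no upcrossings. So for every spread, either threshold can cross a given level arbitrarily many times as the rate increases.
\end{remark}

We turn from a single state to the whole path of the interval. For a continuous function $f:[0,1]\to\R_+$, define
\[
E_\eps(f)=\inf\ \sup_{0\le t\le1}\max\big\{|a_{\lambda(t)}-f(t)|,\,|b_{\lambda(t)}-f(t)|\big\}.
\]
The infimum is taken over all models with relative spread $\eps$ and all continuous, strictly increasing maps $\lambda(\cdot):[0,1]\to(0,\infty)$ along which $b_\lambda>0$. Let $\Var^+f$ be the positive variation of $f$. We call $f$ a \emph{zigzag with $n$ rises of height $h$} if it consists of $2n-1$ monotone pieces that go alternately from a level $l$ up to $l+h$ and back down to $l$, starting with a rise.

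\begin{proposition}\label{Prop:Paths}
Let $f:[0,1]\to\R_+$ be continuous.
\begin{enumerate}[(i)]
\item For each $\eps>0$, we have $E_\eps(f)=0$ if and only if $f$ is non-increasing. For every $f$, we have $E_\eps(f)\to0$ as $\eps\to0$.
\item If $0<\Var^+f<\infty$, then $E_\eps(f)$ is of exact order $\eps$ as $\eps\to0$. If also $f(1)=\max f$, then
\[
\frac12\Var^+f\le\liminf_{\eps\to0}\frac{E_\eps(f)}\eps\le\limsup_{\eps\to0}\frac{E_\eps(f)}\eps\le\frac e2\Var^+f.
\]
\item If $f$ is a zigzag with $n$ rises of height $h$, then, with $0^0=1$,
\[
\lim_{\eps\to0}\frac{E_\eps(f)}\eps=\frac h2\,\frac{n^n}{(n-1)^{n-1}}.
\]
Consequently, neither constant in (ii) can be improved.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Upper bounds.} If $f$ is non-increasing, apply Proposition \ref{Prop:Construction} with $\phi(x)=e^{-kx}$, $D=\frac12$ and $H=e^{kf}$. Given $0<\delta<\min f$, take $k$ so large that $\frac12+e^{k(f(t)-x)}$ exceeds $1+\eps$ at $x=f(t)-\delta$ and is below $1$ at $x=f(t)+\delta$. Both thresholds can then be placed between these two points, so $E_\eps(f)=0$.

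Now let $f$ have bounded variation, with Jordan decomposition $f=f(0)+f_+-f_-$. Fix $k>0$ and let $\phi(x)=k+\max f-x$ on $K=[\frac12\min f,\ \max f+\frac12k]$. Put
\[
D(t)=\exp\Big(-\int_0^t\frac{df_+}{\phi(f)}\Big)-\frac\eps2,\qquad
H(t)=\frac1{\phi(f(0))}\exp\Big(-\int_0^t\frac{df_-}{\phi(f)}\Big).
\]
For small $\eps$ these functions satisfy the conditions of Proposition \ref{Prop:Construction}. The chain rule gives $D+\eps/2=H\phi(f)$, and so
\[
1-D(t)+H(t)\phi(x)=1+\frac\eps2+H(t)\big(f(t)-x\big).
\]
This takes the values $1+\eps$ and $1$ at the points $f(t)\mp\eps/(2H(t))$, which are interior to $K$ for small $\eps$. Hence
\begin{equation}\label{Eq:Upper}
\limsup_{\eps\to0}\frac{E_\eps(f)}\eps\le\frac1{2H(1)}=\frac{\phi(f(0))}2\exp\Big(\int_0^1\frac{df_-}{\phi(f)}\Big).
\end{equation}
Since $|E_\eps(f)-E_\eps(g)|\le\sup|f-g|$, it follows that $E_\eps(f)\to0$ for every continuous $f$.

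If $f(1)=\max f$, the right-hand side of \eqref{Eq:Upper} is at most $\frac12(k+f_+(1)-f_-(1))e^{f_-(1)/k}$. Taking $k=f_-(1)$, or $k\to0$ if $f_-(1)=0$, gives the upper bound in (ii). For a zigzag, the right-hand side equals $\frac12(k+h)^nk^{1-n}$. Taking $k=(n-1)h$, or $k\to0$ if $n=1$, gives the upper bound in (iii).

\emph{Lower bounds in (i) and (ii).} Let $\delta>E_\eps(f)$, and take a model and a parametrization with error less than $\delta$. Let $s_1<t_1\le\dots\le s_p<t_p\le T$ be times with $f(s_j)<f(t_j)\le f(T)$. In each interval $[s_j,t_j]$, mark the first times at which $f$ equals $f(s_j)+2i\delta$, for $0\le i\le\lfloor(f(t_j)-f(s_j))/(2\delta)\rfloor$. Apply Proposition \ref{Prop:Upcrossing} to the rates at the marked times and at $T$. Every step between consecutive marks of the same interval is counted there. Hence $\sum_j\lfloor(f(t_j)-f(s_j))/(2\delta)\rfloor<1/\eps$, which gives
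\[
E_\eps(f)\ge\frac\eps{2(1+p\eps)}\sum_{j=1}^p\big(f(t_j)-f(s_j)\big).
\]
If $f$ fails to be non-increasing, take $p=1$ and $T=t_1$. If $f(1)=\max f$, take $T=1$, let $\eps\to0$, and then let the sum approach $\Var^+f$. This completes (i) and (ii).

\emph{Lower bound in (iii).} Take again a model with error less than $\delta$, and let $p=\lfloor h/(2\delta)\rfloor-1$. It suffices to prove that
\begin{equation}\label{Eq:Zigzag}
\eps p\le(n-1)^{n-1}/n^n.
\end{equation}
We may assume that $p\ge1$. On the last rise, choose rates $\lambda_1<\dots<\lambda_p$ at which $f$ equals $l+2j\delta$, $1\le j\le p$. Their intervals $[a_j,b_j]$ are disjoint, lie in increasing order, and are contained in $(l+\delta,l+h-\delta)$. Put $A_j=A(\lambda_j)$ and $y_j=\gamma_d/\Psi(a_j)$. By Lemma \ref{Lemma:A}, $0\le A_j<y_j$ and the $A_j$ are non-decreasing, while the $y_j$ decrease. Define increasing affine maps
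\[
\T_j(z)=y_j-\kappa_j(y_j-z),\qquad\kappa_j=1+\frac\eps{1-A_j/y_j}.
\]
Lemma \ref{Lemma:A}(iii) says that
\begin{equation}\label{Eq:Cell}
A(\lambda)\le\T_j(A(\nu))\qquad\text{whenever }\lambda<\nu\le\lambda_j,\ b_\lambda=a_j,\ b_\nu=b_j.
\end{equation}

The composition $\T=\T_1\circ\dots\circ\T_p$ has the form $\T(z)=y-\kappa(y-z)$. Here $\kappa=\prod\kappa_j$, and $y$ is the mean of the $y_j$ with weights proportional to $(\kappa_j-1)\kappa_1\cdots\kappa_{j-1}$. These weights increase with $j$, so Chebyshev's sum inequality gives $py\le\sum y_j$.

During every rise, the continuous function $b_\lambda$ passes through $a_1,b_1,\dots,a_p,b_p$ in this order. Let $z_0$ be the value of $A$ at the start of the last rise. Apply \eqref{Eq:Cell} along the first $n-1$ rises. As $A$ is non-negative and non-decreasing, we get $\T^{n-1}(z_0)\ge0$.

On the last rise, \eqref{Eq:Cell} with $\nu=\lambda_j$ gives $z_0\le\T_1(A_1)$ and $A_{j-1}\le\T_j(A_j)$ for $j\ge2$. Define $z_j=\T_j^{-1}(z_{j-1})$. By induction $z_j\le A_j$, and so
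\[
z_j-z_{j-1}=(\kappa_j-1)(y_j-z_j)\ge\eps y_j.
\]
Since $z_0=\T(z_p)$, we have $z_p-z_0=(\kappa-1)(y-z_p)$ and $0\le\T^n(z_p)=y-\kappa^n(y-z_p)$. Therefore
\[
\eps py\le\eps\sum_jy_j\le z_p-z_0\le\frac{\kappa-1}{\kappa^n}\,y.
\]
The supremum of $(\kappa-1)\kappa^{-n}$ over $\kappa>1$ is $(n-1)^{n-1}/n^n$, which proves \eqref{Eq:Zigzag}. For a zigzag $\Var^+f=nh$, so the last claim follows by taking $n=1$ and by letting $n\to\infty$.
\end{proof}

\section{Note on volatility}

By Proposition \ref{Prop:Paths}(i), a positive spread prevents the thresholds from following a rising path exactly as the rate increases. We now show that the volatility is under no such constraint, even when it is only multiplied by a constant.

\begin{proposition}\label{Prop:Volatility}
Fix $r>0$, $\bar\lambda>0$ and prices $0<\gamma_d<\gamma_u$. Let $f:[0,1]\to\R_+$ be continuous and let $\delta>0$. There are a smooth function $\sigma_0$, a concave payoff $\pi$ and a constant $M>1$ with the following property. For every $t\in[0,1]$, the coefficients $\mu=0$ and $\sigma=M^t\sigma_0$ define a model in which
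\[
f(t)-\delta<a_\lambda<b_\lambda<f(t)+\delta\qquad\text{for all }0<\lambda\le\bar\lambda.
\]
\end{proposition}

\begin{proof}
By approximation we may assume that $f$ is Lipschitz and that $\delta<\frac12\min f$. Extend $f$ continuously to $\R$ by constants, and choose $c>0$ such that $cf$ has Lipschitz constant at most $\frac12$. Let $z=\frac14\min f$ and $K=[2z,\max f+\delta]$. For large $M$, put $z'=z+M^{-4}$. Choose a smooth, bounded, non-decreasing function $k$ that equals $-4$ on $(0,z]$ and $cx$ on $[z',\max K+1]$. Define
\[
\tfrac12\sigma_0^2(x)=x^2M^{k(x)},\qquad
\pi'(ze^{-s})=s\,M^{4+cf(2+\log_Ms)}\quad\text{for }s>0,
\]
with $\pi'=0$ on $[z,\infty)$ and $\pi(0+)=1$.

By the choice of $c$, the logarithm of $\pi'(ze^{-s})$ increases in $\log s$ with slope at least $\frac12$. Thus $\pi'$ is strictly decreasing on $(0,z]$. It is also continuous, and integrable at zero. Hence $\pi$ is bounded and concave. Since $\sigma(x)/x$ is bounded and $\rho=r$, we have a model for every $t$.

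We claim that, as $M\to\infty$,
\begin{equation}\label{Eq:VolClaim}
(G_\lambda\pi')(x)=M^{c(f(t)-x)+o(1)}
\end{equation}
uniformly for $x\in K$, $t\in[0,1]$ and $0\le\lambda\le\bar\lambda$. Let $q=r+\lambda$, and let $\asymp$ denote equality up to positive factors that are bounded above and below uniformly in $M,x,t,\lambda$. We have $S'=1$, and the fundamental solutions solve $w''=qx^{-2}M^{-2t-k(x)}w$.

On $(0,z]$ we take $\psi_q(x)=(x/z)^\beta$, where $\beta(\beta-1)=qM^{4-2t}$, so that $\beta\asymp M^{2-t}$. The interval $[z,z']$ has length $M^{-4}$, and $0<\psi_q''\le CM^4\psi_q$ on it. Hence $\psi_q(z')\asymp1$ and $\psi_q'(z')\asymp\beta$.

Normalize $\varphi_q(z')=1$. For $x\ge z'$, formula \eqref{Eq:Natural} gives
\[
-\varphi_q'(x)=q\int_x^\infty y^{-2}M^{-2t-k(y)}\varphi_q(y)\,dy\le\frac qx\,M^{-2t-k(x)}\varphi_q(x).
\]
In particular $-\varphi_q'\le q\varphi_q/x$. Thus $\varphi_q\asymp1$ on $[z',\max K+1]$, and evaluating the Wronskian at $z'$ gives $B_q\asymp\beta$. Restricting the integral to $[x,x+1/\log M]$ gives a matching lower bound, so that
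\[
-\varphi_q'(x)=M^{-2t-cx+o(1)}\quad\text{on }K.
\]

Next, $2+\log_M(u/\beta)=t+(\log u+O(1))/\log M$ for $u>0$. The ratio of $M^{cf(2+\log_M(u/\beta))}$ to $M^{cf(t)}$ therefore lies between constant multiples of $e^{-|\log u|/2}$ and $e^{|\log u|/2}$. It follows that
\[
\int_0^z\psi_q'\pi'\,dy=\int_0^\infty e^{-u}\,\pi'(ze^{-u/\beta})\,du\asymp\beta^{-1}M^{4+cf(t)}.
\]
Inserting these estimates in \eqref{Eq:G} proves \eqref{Eq:VolClaim}.

To finish, let $\bar\gamma=\gamma_d\lambda/(r+\lambda)$ and $w=v_\lambda-v_0-\bar\gamma$. This function is bounded above by \eqref{Eq:Bounds}. Where $w>0$ we have $v_\lambda>\bar\gamma$, and so
\[
Lw=\lambda\Xi(v_\lambda)+r\bar\gamma\ge\lambda(\bar\gamma-\gamma_d)+r\bar\gamma=0.
\]
Lemma \ref{Lemma:Max} and \eqref{Eq:Bounds} yield
\[
G_\lambda\pi'\le v_\lambda\le G_0\pi'+\frac{\bar\lambda}{r+\bar\lambda}\,\gamma_d.
\]
By \eqref{Eq:VolClaim}, for large $M$ we get $v_\lambda(f(t)-\delta)>\gamma_u$ and $v_\lambda(f(t)+\delta)<\gamma_d$ for all $t\in[0,1]$ and $0<\lambda\le\bar\lambda$.
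\end{proof}

In particular, for every spread, scaling up the volatility can reverse the optimal action at a fixed state any prescribed number of times.

\section{Illustration: seven reversals}

Take the prices $\gamma_u=5$ and $\gamma_d=4$ of the example in \cite[Section 6]{Saarinen2023}, so that $\eps=\frac14$. By Proposition \ref{Prop:Words}, no model with these prices has more than three upcrossings, or more than seven reversals, at one state.

To attain seven, apply Proposition \ref{Prop:Construction} with $K=[\frac1{10},5]$ and $\phi(x)=1/x$. The limiting thresholds are then
\[
a=\frac H{D+1/4},\qquad b=\frac HD.
\]
Let $D$ and $H$ be piecewise linear, with the values in Table \ref{Tab:Seven} at $t=i/7$. There are smooth models with concave payoffs whose thresholds at eight increasing rates are arbitrarily close to these limits. The interval of inaction lies alternately above and below the state $x=1$.

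\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|c|c|}
\hline
$i$&0&1&2&3&4&5&6&7\\ \hline
$D$&0.98&0.98&0.68&0.68&0.38&0.38&0.08&0.08\\
$H$&1.26&0.96&0.96&0.66&0.66&0.36&0.36&0.06\\ \hline
$a$&1.024&0.780&1.032&0.710&1.048&0.571&1.091&0.182\\
$b$&1.286&0.980&1.412&0.971&1.737&0.947&4.500&0.750\\ \hline
at $x=1$&buy&sell&buy&sell&buy&sell&buy&sell\\ \hline
\end{tabular}
\medskip
\caption{Limiting thresholds at eight increasing rates for $\gamma_u=5$, $\gamma_d=4$.}
\label{Tab:Seven}
\end{table}

The table also shows why the bound is reached here. Each passage from selling to buying lowers $D$ by more than $\eps=\frac14$. Since $D$ stays in $(0,1)$, there is no room for a fourth passage.

\begin{remark}
The extremal models are far from the example of \cite{Saarinen2023}. In Proposition \ref{Prop:Construction} the rates are small compared with $r$, and in both constructions the parameter ranges over many orders of magnitude. Our results therefore do not contradict the numerical findings reported there. They show that a general monotonicity theorem for either parameter needs hypotheses beyond Assumption \ref{Ass:Main}.
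\end{remark}

\end{document}
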